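# Sparse Learning-to-Rank with an Optimal Number of Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse learning-to-rank can be posed as minimizing the pairwise squared hinge loss over an ℓ₁-ball of radius $r$ in $\mathbb R^m$. The FenchelRank algorithm of Lai et al. reaches accuracy $\epsilon$ in $O(r^2/\epsilon)$ iterations, and accelerated gradient methods reach it in $O(\sqrt{r^2\log m/\epsilon})$. We give a deterministic algorithm that needs $O((r^2\log^2m/\epsilon)^{1/3})$ iterations. It sees the data only through two evaluations of the loss and its gradient per iteration, and it stops with a certified duality gap. Randomized rounding then gives a model with at most $\lceil4r^2/\epsilon\rceil$ nonzero coefficients. We also prove a matching lower bound: for $\epsilon<1/12$ and $1\le r^2/\epsilon\le m$, the deterministic complexity of the problem is $\Theta(\min\{r^2/\epsilon,(r^2\log^2m/\epsilon)^{1/3}\})$, even if arbitrary products with the data matrix and its transpose are allowed.

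**Index Terms**—Learning-to-rank, sparse models, oracle complexity, level methods, Fenchel duality

## 1 Introduction

A learning-to-rank system fits a scoring function that orders the documents retrieved for a query. When features are numerous, a function that uses few of them is cheaper to apply and easier to inspect. Lai, Pan, Liu, Lin, and Wu [1] obtain such functions by minimizing a pairwise loss under an ℓ₁ constraint of radius $r$. Their main theorem states that, for $r^2\ge1/8$, FenchelRank finds an $\epsilon$-accurate solution within $16r^2/\epsilon-1$ iterations.

Each iteration computes a gradient over all document pairs. This paper asks how many such computations the problem requires. Nesterov's acceleration reduces the exponent of $1/\epsilon$ to $1/2$. Recent methods reach $1/3$, but they depend on the Euclidean smoothness constant, which can grow linearly with the number $m$ of features. We avoid this dependence by using the fact that one fixed quadratic form bounds the curvature of the loss everywhere. The algorithm is not given this form, and it learns what it needs from gradient differences.

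Our contributions are the following. 1) We give a deterministic algorithm that terminates after $O((r^2\log^2m/\epsilon)^{1/3})$ iterations, with no assumption beyond those of [1]. 2) We show that its output meets the duality gap criterion of [1] and can be rounded to $O(r^2/\epsilon)$ features, the order that FenchelRank guarantees. 3) We prove that the rate is optimal for deterministic algorithms, including its logarithmic factor, when $\log m\le r^2/\epsilon\le m$ and $\epsilon<1/12$. When $r^2/\epsilon\le\log m$, the same lower bound shows that the order of FenchelRank's rate cannot be improved.

## 2 Related Work

Two classes of methods bear on the problem.

The first class works in a geometry fixed in advance. FenchelRank is a Frank-Wolfe method, and such methods need $O(r^2/\epsilon)$ gradients [2]. Laporte et al. [3] applied accelerated proximal gradients to the same loss. Acceleration with the entropy [4] needs $O(\sqrt{r^2\log m/\epsilon})$ gradients. To our knowledge, this is the best earlier bound for small $\epsilon$ that is logarithmic in $m$. It is nearly optimal for general ℓ₁-smooth functions [5].

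For functions on the unit ℓ₁-ball with Euclidean smoothness constant $L_2$, Ouyang [6] obtained error $O(L_2/T^3)$ after $T$ gradients in the quadratic case. Martínez-Rubio et al. [7] and Loginov et al. [8] proved this rate for general convex functions, up to logarithms, using level methods with stable centers. In ranking, $L_2$ can be as large as $2r^2m$, so these theorems give $\tilde O((mr^2/\epsilon)^{1/3})$ iterations.

The second class learns a matrix while optimizing. Liu et al. [9] exploit spectral decay in quadratics. Karmarkar, O'Carroll, and Sidford [10] solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, which matches the lower bound of Kornowski and Shamir [11] up to logarithms. These results rely on products with one fixed matrix. Gradient differences of the squared hinge loss are not such products.

We borrow several ideas. Our outer loop is an accelerated level method [12] with rejected steps, as in [7], [8]. The principle that a failed step reveals part of an unknown matrix appears in [6], [10]. Our potential is a regularized Wills functional [13], analyzed in the manner of the center-of-gravity method. The weight update is a form of online matrix factorization, a problem studied by Nikolov, Tang, and Ullman [14]. It uses a determinant potential as in [15] and a second-order penalty as in [16]. The lower bound modifies the adaptive orthogonal chain used in [11].

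## 3 Notations

As in [1], the training set is summarized by a matrix $K\in[-1,1]^{p\times m}$. Each row is the feature vector of a preferred document minus that of a less relevant one. Every matrix in $[-1,1]^{p\times m}$ occurs, since a row is the difference of its positive and negative parts. We assume $m\ge2$.

The norm $\|\cdot\|$ is Euclidean. Scalar operations on vectors, such as $u^2$, $e^u$, and $u_+=\max(u,0)$, act coordinatewise. Table 1 lists the remaining symbols.

**TABLE 1. List of Notations**

| Notation | Meaning |
|---|---|
| $p,\ m,\ r$ | number of pairs, number of features, ℓ₁ radius |
| $\mathbf 1,\ e^i$ | all-ones vector, $i$th unit vector |
| $\Delta$ | probability simplex in $\mathbb R^n$, $n\ge2$ |
| $\Lambda$ | $1+\ln n$ |
| $\mathrm{KL}(y,x)$ | $\sum_iy_i\ln(y_i/x_i)$ |
| $l_a(y)$ | the tangent $f(a)+\langle\nabla f(a),y-a\rangle$ |

## 4 Problem Statement

After scaling the ball to unit radius, the problem of [1] is

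$$F^*=\min_{\|w\|_1\le1}F(w),\qquad F(w)=\frac1p\sum_{i=1}^p\big(1-r(Kw)_i\big)_+^2.\tag{1}$$

A feasible $w$ is *$\epsilon$-accurate* if $F(w)-F^*\le\epsilon$. An *evaluation* returns the value and gradient of the objective at one point. Our algorithm applies to the following class of objectives.

**Definition 1.** *A differentiable convex function $f:\mathbb R^n\to\mathbb R$ is $L$-majorized if there is a matrix $A$, with $n$ columns of norm at most 1, such that*

$$f(y)\le l_a(y)+\frac L2\|A(y-a)\|^2\quad\text{for all }a,y\in\mathbb R^n.\tag{2}$$

The algorithm knows $L$ but not $A$. To cast (1) in this form, put $n=2m$ and $f(y)=F([I,-I]y)$. The map $[I,-I]$ sends $\Delta$ onto the unit ℓ₁-ball. Since $(1-t)_+^2$ has a 2-Lipschitz derivative, (2) holds with

$$L=2r^2,\qquad A=[K,-K]/\sqrt p.\tag{3}$$

It therefore suffices to minimize an $L$-majorized function over $\Delta$.

## 5 Our Algorithm

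### 5.1 Overview

The algorithm keeps a point $\bar y$ and a bound $\Gamma$ on its error. Each phase multiplies $\Gamma$ by $3/4$. Within a phase, the algorithm maintains a nonempty polytope $C\subseteq\Delta$, a matrix $G\in[-1,1]^{k\times n}$ of observed directions of curvature, a penalty vector $s\ge0$, and weights $\omega>0$.

From $(C,G,s)$ it constructs a center $x$ and a set $Q$ of short displacements (Section 5.3). It then tries an accelerated step. If the step fails, it either cuts $C$ or learns about the curvature (Sections 5.4 and 5.5). Progress is measured by the weighted volume of a projection, or shadow, of a convex set, so we call the algorithm ShadowRank.

**Algorithm 1.** ShadowRank

**Input:** evaluations of $f$, the constant $L$, and the accuracy $\epsilon$.

**Initialize:** let $\bar y$ minimize $l_{\mathbf 1/n}$ over $\Delta$, evaluate $f$ at $\bar y$, and set $\Gamma=2L$.

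While $\Gamma>\epsilon$, run the following phase and then replace $\Gamma$ by $3\Gamma/4$. Finally, return $\bar y$.

**Phase:** Set $U=f(\bar y)$, $\tau=(L\Lambda^2/\Gamma)^{1/3}$, and $N=10^8\tau/\Lambda$. Set $C=\Delta$, $s=0$, $\omega=(N\Lambda/n)\mathbf 1$, and let $G$ have no rows. Repeat the following iteration while $f(\bar y)>U-\Gamma/4$.

1. Construct $x$ and $Q$. Evaluate $f$ at $a=\bar y+(x-\bar y)/\tau$.
2. Let $C'=\{y\in C:l_a(y)\le U-\Gamma/2\}$. If $C'$ is empty, end the phase.
3. If $C'$ does not meet $x+51Q$, set $C=C'$ and end the iteration (*cut step*).
4. Choose $x'\in C'\cap(x+51Q)$. Evaluate $f$ at $a'=\bar y+(x'-\bar y)/\tau$, and let $\beta=\langle\nabla f(a')-\nabla f(a),a'-a\rangle$.
5. If $\beta\le\Gamma/(8\tau)$, set $\bar y=a'$ and end the iteration (*descent step*).
6. Let $g=(\nabla f(a')-\nabla f(a))/\sqrt{L\beta}$. Compute $u$ and $\omega^+$ as in Section 5.5. Set $s=s+u^2$ and $\omega=\omega^+$.
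7. If $N\langle u^2,x\rangle<4\cdot10^4$, append the row $g^T$ to $G$ (*append step*). Otherwise leave $G$ unchanged (*penalty step*).

All choices follow a fixed deterministic rule. Since $\Gamma\le2L$ and $\Lambda^2>2$, we have $\tau\ge1$. Hence every evaluation is at a point of $\Delta$.

### 5.2 Properties of Log-Concave Distributions

We use the following classical facts, which include Prékopa's theorem and Grünbaum's inequality.

**Lemma 1 ([17], Section 5).** *Marginals of a log-concave density are log-concave. A real random variable with a log-concave density is at most its mean with probability at least $1/e$. Its density is bounded by the reciprocal of its standard deviation.*

We also use the Gibbs variational inequality: for $y,y'\in\Delta$ and $c\in\mathbb R^n$,

$$\mathrm{KL}(y,y')\ge\langle c,y\rangle-\ln\langle e^c,y'\rangle.\tag{4}$$

### 5.3 Constructing the Centers

For $y\in\Delta$ and $z\in\mathbb R^k$, define the jointly convex function

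$$\Psi(y,z)=N\,\mathrm{KL}(y,\mathbf 1/n)+N\langle s,y\rangle+\tfrac12\|z-NGy\|^2.$$

Let $V(z)=\min_{y\in C}\Psi(y,z)$, with unique minimizer $y(z)$. The potential is

$$Z=(2\pi)^{-k/2}\int_{\mathbb R^k}e^{-V(z)}\,dz,$$

where $\mathbb R^0$ is a point of unit mass. It is finite because $V$ grows quadratically, and it equals 1 at the start of a phase. Bounding $V(z)$ by $\Psi(y,z)$ for one fixed $y\in C$ gives

$$\ln Z\ge-N\ln n-N\|s\|_\infty.\tag{5}$$

The entropy has infinite slope at zero, so a coordinate of $y(z)$ vanishes only if it vanishes throughout $C$. First-order optimality on the other coordinates gives, for all $y\in C$,

$$\Psi(y,z)\ge V(z)+N\,\mathrm{KL}(y,y(z))+\tfrac{N^2}2\|G(y-y(z))\|^2.\tag{6}$$

Let $(z,h)$ have density proportional to $e^{-h}$ on $\{h\ge V(z)\}$. Then $z$ has density proportional to $e^{-V}$, and $\mathbb E[h-V(z)]=1$. The set $\{h\ge V(z)\}$ is the shadow of the convex set $\{(y,z,h):y\in C,\ \Psi(y,z)\le h\}$, whose fibers are

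$$Y(z,h)=\{y\in C:\Psi(y,z)\le h\}.$$

Put $\bar x=\mathbb E\,y(z)$. The *center* $x$ is any point of $\Delta$ with $\|x-\bar x\|_1\le1/(10N\sqrt{k+1})$.

For scalars $v$ and $t\ge0$, let $\phi(v,t)=v^2/(t+|v|)$, with $\phi(0,0)=0$. This is the perspective of the convex function $v^2/(1+|v|)$, so it is jointly convex. It is also 1-Lipschitz in each argument. Define

$$q(v,x)=N^2\|Gv\|^2+N\sum_i\phi(v_i,x_i),\qquad Q=\{v\in\mathbb R^n:q(v,x)\le4\}.$$

The set $Q$ is a symmetric convex body. Write $\sigma(c)=\max_{v\in Q}\langle c,v\rangle$ for its support function.

For a scalar $|u|\le1$ we have $|uv|\le u^2t/4+2\phi(v,t)$. Indeed, $2\phi\ge|v|$ when $|v|\ge t$, and $2\phi\ge v^2/t$ otherwise. Summing over coordinates yields

$$N\sigma(u)\le\tfrac14N\langle u^2,x\rangle+8\qquad\text{for }u\in[-1,1]^n.\tag{7}$$

Although $y(z)$ is nonlinear in $z$, the center satisfies an approximate Grünbaum inequality.

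**Lemma 2.** *For each $c\in\mathbb R^n$, with probability at least $1/5$, every $y\in Y(z,h)$ satisfies $\langle c,y-x\rangle\le51\sigma(c)$.*

**Proof.** Assume $c\ne0$ and write $\sigma=\sigma(c)>0$. Let $t^-(z,h)$ and $t^+(z,h)$ be the minimum and maximum of $\langle c,y-x\rangle$ on the fiber. Let $y^\pm(z,h)$ be the lexicographically first points attaining them.

We first show that the fibers are thin on average. Taylor's theorem gives

$$\mathrm{KL}(y,y')\ge\sum_i\frac{(y_i-y_i')^2}{2\max(y_i,y_i')}\ge\frac12\sum_i\phi(y_i-y_i',y_i').$$

By (6), $q(y^\pm-y(z),y(z))\le2(h-V(z))$. Jensen's inequality then gives $q(\mathbb Ey^\pm-\bar x,\bar x)\le2$. Both $N\|G(x-\bar x)\|$ and $N\|x-\bar x\|_1$ are at most $1/10$, so

$$q(\mathbb Ey^\pm-x,x)\le2+\tfrac{2\sqrt2}{10}+\tfrac1{100}+\tfrac2{10}<4.$$

Thus $\mathbb Ey^\pm-x\in Q$, which implies $\mathbb Et^+\le\sigma$ and $\mathbb E(t^+-t^-)\le2\sigma$.

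Next, let $\nu$ be the probability measure with density proportional to $e^{-h}$ on

$$\{(z,h,t):h\ge V(z),\ t^-\le t\le t^++100\sigma\}.$$

This set is an affine image of a convex set plus a segment, so it is convex. Hence $t$ is log-concave under $\nu$. Denote its mean by $\mu$.

The event $E=\{t\ge t^+\}$ satisfies

$$\frac{\nu(E^c)}{\nu(E)}=\frac{\mathbb E(t^+-t^-)}{100\sigma}\le\frac1{50}.$$

Conditioned on $E$, the pair $(z,h)$ has its original law and $t-t^+$ is uniform on $[0,100\sigma]$. The conditional mean $\mu_0$ of $t$ is therefore at most $51\sigma$. The law of total variance gives

$$(\mu_0-\mu)^2\le\frac{\nu(E^c)}{\nu(E)}\mathrm{Var}_\nu(t)\le\frac{\mathrm{Var}_\nu(t)}{50}.$$

By Lemma 1, $\nu(t\le\mu_0)\ge1/e-1/\sqrt{50}$. Consequently,

$$\Pr(t^+\le51\sigma)\ge\nu(t\le\mu_0\mid E)\ge\frac1e-\frac1{\sqrt{50}}-\frac1{50}>\frac15.\qquad\square$$

### 5.4 Extracting a Direction of Curvature

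The next lemma is the standard co-coercivity inequality for the seminorm $\|A\cdot\|$.

**Lemma 3.** *The vector $g$ in Line 6 equals $A^T\xi$ for some $\|\xi\|\le1$. In particular, $\|g\|_\infty\le1$.*

**Proof.** For any $v$, convexity and (2) give

$$l_a(a'-v)\le l_{a'}(a'-v)+\tfrac L2\|Av\|^2,\qquad l_{a'}(a+v)\le l_a(a+v)+\tfrac L2\|Av\|^2.$$

Adding them yields $2\langle\nabla f(a')-\nabla f(a),v\rangle\le\beta+L\|Av\|^2$. Optimizing the scale of $v$ gives $|\langle g,v\rangle|\le\|Av\|$. So $Av\mapsto\langle g,v\rangle$ is a well-defined linear functional of norm at most 1, and we take $\xi$ to represent it. □

### 5.5 Updating the Weights

Let $G^+$ be $G$ with the row $g^T$ appended. For $\theta=(\theta',\vartheta)\in\mathbb R^k\times\mathbb R$, put $u=G^T\theta'+\vartheta g$. Line 6 minimizes

$$\tfrac12\|\theta\|^2-\ln\vartheta-\tfrac12\sum_i\omega_i\ln(1-u_i^2)\tag{8}$$

over the nonempty open set where $\vartheta>0$ and $\|u\|_\infty<1$. The function is strictly convex and tends to infinity at the boundary and at infinity, so it has a unique minimizer. We use the resulting $u$ and set $\omega_i^+=\omega_i/(1-u_i^2)$.

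To analyze this update, define $\Phi(G,\omega)=\frac12\ln\det(I+G\,\mathrm{diag}(\omega)G^T)$. It is nondecreasing in $\omega$, and it is zero when $G$ has no rows.

**Lemma 4.** *The update satisfies*

$$\|\theta\|\le1,\qquad\|\omega^+\|_1\le\|\omega\|_1+1,\qquad u_i^2\le\ln(\omega_i^+/\omega_i),$$

$$\ln(1/\vartheta)\le\Phi(G^+,\omega^+)-\Phi(G,\omega).$$

*Moreover, whenever $G$ has $k\ge1$ rows, $\Phi(G,\omega)\le k\ln(1+\sqrt{\|\omega\|_1/k})$.*

**Proof.** Let $S=I+G^+\mathrm{diag}(\omega^+)(G^+)^T$. The stationarity condition for (8) is $S\theta=e^{k+1}/\vartheta$. Taking the inner product with $\theta$ gives $\|\theta\|^2+\sum_i\omega_i^+u_i^2=1$. Since $\omega_i^+u_i^2=\omega_i^+-\omega_i$, the first two claims follow. The third is $u_i^2\le-\ln(1-u_i^2)$.

Stationarity also gives $\vartheta^2=(S^{-1})_{k+1,k+1}$. By Cramer's rule, $\ln(1/\vartheta)=\Phi(G^+,\omega^+)-\Phi(G,\omega^+)$. The fourth claim follows from $\omega^+\ge\omega$.

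Finally, Lemma 3 gives $G=\Xi A$, where the rows of $\Xi$ have norm at most 1. Let $\lambda_1,\dots,\lambda_k$ be the singular values of $G\,\mathrm{diag}(\omega)^{1/2}$, padded with zeros if necessary. The nuclear norm of a product is at most the product of the Frobenius norms, so

$$\sum_j\lambda_j\le\|\Xi\|_F\,\|A\,\mathrm{diag}(\omega)^{1/2}\|_F\le\sqrt{k\|\omega\|_1}.$$

Now $\Phi=\frac12\sum_j\ln(1+\lambda_j^2)\le\sum_j\ln(1+\lambda_j)$, and concavity of the logarithm completes the proof. □

## 6 Theoretical Analysis

We first bound the number of iterations. We then derive the dual certificate and the sparse model, and finally prove the lower bound. Throughout, let

$$\underline f=\min_{y\in\Delta}\max_al_a(y)\le\min_\Delta f,$$

where $a$ ranges over the points evaluated so far. This quantity never decreases.

### 6.1 Convergence Rate

**Theorem 1.** *For every $L$-majorized $f$ and every $\epsilon>0$, ShadowRank terminates after $O((L\Lambda^2/\epsilon)^{1/3})$ iterations with $f(\bar y)-\underline f\le\epsilon$. The initialization and each iteration use at most two evaluations. In particular, for all $K\in[-1,1]^{p\times m}$ and $r>0$, it finds an $\epsilon$-accurate solution of (1) in*

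$$O\Big(\big(r^2\ln^2m/\epsilon\big)^{1/3}\Big)$$

*iterations. The implied constants are absolute.*

The proof needs one more lemma, which describes how each kind of step changes the potential.

**Lemma 5.** *(a) A cut step multiplies $Z$ by at most $0.8$. (b) A penalty step multiplies $Z$ by at most $0.9$. (c) An append step multiplies $Z$ by at most $2/\vartheta$.*

**Proof.** Write $V'$ and $Z'$ for the quantities after the step. Probabilities refer to the state before the step.

(a) Strict separation gives a vector $c$ with $\langle c,y-x\rangle>51\sigma(c)$ for all $y\in C'$. By Lemma 2,

$$Z'/Z=\Pr\big(h\ge V'(z)\big)=\Pr\big(Y(z,h)\cap C'\ne\emptyset\big)\le4/5.$$

(b) Applying (7) to $u^2/26$ and using $u^4\le u^2$ gives $N\sigma(u^2)\le N\langle u^2,x\rangle/104+208$. Now apply Lemma 2 with $c=-u^2$, noting that $y(z)\in Y(z,h)$. With probability at least $1/5$,

$$N\langle u^2,y(z)\rangle\ge\tfrac12N\langle u^2,x\rangle-51\cdot208\ge2.$$

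For every $z$, inequalities (6) and (4), together with $e^{-t}\le1-t/2$ on $[0,1]$, give

$$V'(z)-V(z)\ge-N\ln\langle e^{-u^2},y(z)\rangle\ge\tfrac12N\langle u^2,y(z)\rangle.$$

Hence $Z'/Z=\mathbb E\,e^{V-V'}\le4/5+1/(5e)<0.9$.

(c) Let $t$ be the new coordinate of the integration variable. For $y\in C$, put

$$\zeta=\big(NG(y(z)-y),\ t-N\langle g,y\rangle\big)\in\mathbb R^{k+1}.$$

By (6), the new value of $\Psi$ at $(y,(z,t))$ is at least

$$V(z)+N\big[\mathrm{KL}(y,y(z))+\langle u^2,y\rangle\big]+\tfrac12\|\zeta\|^2.\tag{9}$$

Fix a sign $\pm$. Since $e^{\pm u-u^2}\le e^{\pm u}/\cosh u=1\pm\tanh u$, inequality (4) gives

$$\mathrm{KL}(y,y(z))+\langle u^2,y\rangle\ge\pm\big(\langle u,y\rangle-\langle\tanh u,y(z)\rangle\big).$$

Since $\|\theta\|\le1$, we also have

$$\tfrac12\|\zeta\|^2\ge\pm\langle\theta,\zeta\rangle-\tfrac12=\pm\big(\vartheta t+N\langle\theta',Gy(z)\rangle-N\langle u,y\rangle\big)-\tfrac12.$$

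When these bounds are inserted in (9), the terms in $y$ cancel. Choosing the better sign gives

$$V'(z,t)\ge V(z)+|\vartheta t-b(z)|-\tfrac12,$$

where $b(z)=N\langle\tanh u-G^T\theta',y(z)\rangle$. Integrating over $t$ and then $z$ yields $Z'/Z\le2\sqrt e/(\sqrt{2\pi}\,\vartheta)<2/\vartheta$. □

**Proof of Theorem 1.** We first show that $f(\bar y)-\underline f\le\Gamma$ between phases. Initially this follows from (2), because $\|A(\bar y-\mathbf 1/n)\|\le2$. In a descent step, convexity and $x'\in C'$ give

$$f(a')\le l_a(a')+\beta\le\Big(1-\frac1\tau\Big)f(\bar y)+\frac{U-\Gamma/2}\tau+\frac\Gamma{8\tau}<f(\bar y)-\frac\Gamma{8\tau},\tag{10}$$

where the last inequality uses $f(\bar y)>U-\Gamma/4$. So $f(\bar y)$ never increases. A phase ends either with $f(\bar y)\le U-\Gamma/4$ or with $C'=\emptyset$, and the latter implies $\underline f\ge U-\Gamma/2$. In both cases $f(\bar y)-\underline f\le3\Gamma/4$, as required.

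We now count the iterations of one phase. By (10), there are at most $\lceil2\tau\rceil$ descent steps. They leave $(C,G,s,\omega)$ unchanged.

Consider an append step, and put $v=(x'-x)/51\in Q$. Since $\beta>\Gamma/(8\tau)$ and $\Gamma/L=\Lambda^2/\tau^3$,

$$N\langle g,v\rangle=\frac{N\tau}{51}\sqrt{\frac\beta L}>\frac{N\Lambda}{51\sqrt8\,\tau}=\frac{10^8}{51\sqrt8}.$$

On the other hand, (7), the test in Line 7, and $N\|Gv\|\le2$ give

$$\vartheta N\langle g,v\rangle=N\langle u,v\rangle-N\langle\theta',Gv\rangle\le10^4+8+2.$$

Hence $1/\vartheta>61$ in every append step.

Suppose that $j$ cut, penalty, and append steps have occurred so far in the phase, of which $k$ were append steps. Put $W=N\Lambda$, the initial value of $\|\omega\|_1$. Lemma 4 gives

$$\|\omega\|_1\le W+j,\qquad\|s\|_\infty\le\ln n+\ln(1+j/W).\tag{11}$$

Penalty steps do not decrease $\Phi$. If $k\ge1$, summing Lemma 4 over the append steps therefore gives

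$$k\ln61\le\sum\ln(1/\vartheta)\le k\ln\Big(1+\sqrt{(W+j)/k}\Big)\le\sqrt{k(W+j)}.$$

It follows that $k\le(W+j)/3600$ and $\sum\ln(1/\vartheta)\le(W+j)/60$. Both bounds also hold when $k=0$. By Lemma 5,

$$\ln Z\le-\frac{j-k}{10}+k\ln2+\sum\ln(1/\vartheta)\le-\frac j{10}+\frac{W+j}{40}.$$

By (5) and (11), $\ln Z\ge-W(2+\ln(1+j/W))$. Comparing the two bounds, we obtain

$$\frac3{40}\cdot\frac jW\le2+\frac1{40}+\ln\Big(1+\frac jW\Big).$$

This fails whenever $j/W\ge100$. So $j<100W=10^{10}\tau$, and the phase has $O(\tau)$ iterations.

From one phase to the next, $\tau$ grows by the factor $(4/3)^{1/3}$. Every executed phase has $\tau<(L\Lambda^2/\epsilon)^{1/3}$. Summing the geometric series proves the general bound, and (3) gives the bound for (1). □

### 6.2 Dual Certificate and Sparsity

Lai et al. [1] measure accuracy by the gap $P(d)-D(w)$, where $D=-F$ on the ball and, for $d\ge0$,

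$$P(d)=\chi(d)+\|K^Td\|_\infty,\qquad\chi(d)=\frac p{4r^2}\|d\|^2-\frac1r\langle\mathbf 1,d\rangle.$$

To each evaluated model $w_j$ they associate the vector $d_j=\frac{2r^2}p(\mathbf 1/r-Kw_j)_+$. The same vectors certify our output. The rounding in part (b) below is Maurey's sampling argument [18].

**Theorem 2.** *(a) On problem (1), the output $w=[I,-I]\bar y$ satisfies $P(d)-D(w)\le\epsilon$ for a convex combination $d$ of the $d_j$. Its coefficients can be computed without further evaluations.*

*(b) After a run with accuracy $\epsilon/4$, randomized rounding returns a feasible $\hat w$ with at most $\lceil4r^2/\epsilon\rceil$ nonzero coefficients and $P(d)-D(\hat w)\le\epsilon$. It uses at most two further evaluations in expectation.*

**Proof.** (a) Direct substitution shows that the tangent of $F$ at $w_j$ is $w\mapsto-\langle d_j,Kw\rangle-\chi(d_j)$. The dual of the linear program defining $\underline f$ gives convex coefficients $\lambda_j$ such that, with $d=\sum_j\lambda_jd_j$,

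$$\underline f=-\|K^Td\|_\infty-\sum_j\lambda_j\chi(d_j)\le-P(d).$$

The inequality is the convexity of $\chi$. Thus $P(d)-D(w')\le F(w')-\underline f$ for every feasible $w'$, and Theorem 1 applies.

(b) Let $M=\lceil4r^2/\epsilon\rceil$. Draw $M$ independent columns of $[I,-I]$ with probabilities $\bar y$, and let $\hat w$ be their average. Then $\mathbb E\hat w=w$, and (2) gives

$$\mathbb EF(\hat w)\le F(w)+\frac{r^2}p\mathbb E\|K(\hat w-w)\|^2\le F(w)+\frac{r^2}M\le\underline f+\frac\epsilon2.$$

Since $F(\hat w)\ge\underline f$, Markov's inequality shows that $F(\hat w)\le\underline f+\epsilon$ with probability at least $1/2$. Repeat the sampling until this holds. □

### 6.3 Optimality of the Rate

We prove the lower bound for a stronger kind of access. A *product query* chooses any $w\in\mathbb R^m$ and $d\in\mathbb R^p$ and receives $Kw$ and $K^Td$. Two product queries simulate one evaluation. Define

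$$T^*=\min\Big\{r^2/\epsilon,\ \big(r^2\ln^2m/\epsilon\big)^{1/3}\Big\}.$$

**Theorem 3.** *Let $0<\epsilon<1/12$, $r^2/\epsilon\le m$, and $T+1\le10^{-4}T^*$. For every deterministic algorithm that makes $T$ product queries, there is a matrix $K\in[-1,1]^{p\times m}$, with $p=12(T+1)$, on which its output is not $\epsilon$-accurate.*

**Proof.** Put $J=T+1$, $p'=4J$, $r_0=\min\{r,1\}$, and $\eta=\min\{1/2,(\ln m)/(8J)\}$. The matrix $K$ consists of three blocks of $p'$ rows: $B$, $-B$, and a block whose entries all equal $r_0/r$. A product query to $K$ can be answered by one product query to $B$. Denote these queries by $(w_t,d_t)$ for $t\le T$. Let $w_J$ be the output, which we may assume is feasible.

*Construction.* Start with $\rho_0=\mathbf 1\in\mathbb R^m$ and $c_0=\eta\mathbf 1$, and write $S_t=\{i:\rho_{t,i}=1\}$. For $t=1,\dots,J$, after seeing $w_t$, make two choices.

1. Let $\rho_t$ be a vertex of the polytope of vectors $0\le\rho\le\rho_{t-1}$ for which $\rho-(1-\eta)\rho_{t-1}$ is orthogonal to $w_1,\dots,w_t$ and to the indicator vector of $S_{t-1}$. This polytope contains $(1-\eta)\rho_{t-1}$. Set $c_t=\rho_t-(1-\eta)\rho_{t-1}$ and $b_t=c_{t-1}-c_t$.
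2. Let $v_t$ be a vertex of the polytope of vectors in $[-1,1]^{p'}$ orthogonal to $d_1,\dots,d_{t-1}$ and $v_1,\dots,v_{t-1}$. At most $2T$ of its coordinates lie strictly inside $(-1,1)$, so $\|v_t\|^2\ge p'/2$.

Answer query $t$ using $\frac12\sum_{j\le t}v_jb_j^T$, and finally set $B=\frac12\sum_{j\le J}v_jb_j^T$. For $j>t$ we have $\langle b_j,w_t\rangle=0$ and $\langle v_j,d_t\rangle=0$. Hence all answers agree with $B$.

*The entries are bounded.* Let $\delta_0=0$ and $\delta_t=\rho_{t-1}-\rho_t\ge0$. Then $b_t=\delta_t-(1-\eta)\delta_{t-1}$ and $\sum_t\delta_t\le\mathbf 1$. So $\sum_t|b_{t,i}|\le2$ for every $i$, and the entries of $B$ lie in $[-1,1]$.

*Some column of $B$ is zero.* At most $t+1$ coordinates of the vertex $\rho_t$ lie strictly between their bounds. Its coordinates in $S_{t-1}$ sum to $(1-\eta)|S_{t-1}|$. Therefore $|S_t|\ge(1-\eta)|S_{t-1}|-(t+1)$. Since $(1-\eta)^J\ge e^{-2\eta J}\ge m^{-1/4}$,

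$$|S_J|\ge m^{3/4}-J(J+1)>0.$$

The last inequality uses $J\le10^{-4}(m\ln^2m)^{1/3}$ and $(\ln m)^{4/3}\le11m^{1/12}$. For $i\in S_J$, every $\delta_{t,i}$ vanishes, so $Be^i=0$. Thus

$$3F^*\le3F(e^i)=2+(1-r_0)^2.\tag{12}$$

*The output has a larger loss.* Let $\gamma=\langle\mathbf 1,w_J\rangle\le1$. Telescoping gives $\sum_t\langle b_t,w_J\rangle=\langle c_0-c_J,w_J\rangle=\eta\gamma$. By the orthogonality of the $v_t$ and the Cauchy-Schwarz inequality,

$$\frac{\|Bw_J\|^2}{p'}\ge\frac18\sum_t\langle b_t,w_J\rangle^2\ge\frac{\eta^2\gamma^2}{8J}.$$

Every real $t$ satisfies $(1-t)_+^2+(1+t)_+^2\ge2+t^2$. Applying this to the blocks $B$ and $-B$ gives

$$3F(w_J)\ge2+\frac{r^2\eta^2\gamma^2}{8J}+(1-r_0\gamma)^2.\tag{13}$$

Subtract (12) from (13), and use $(1-r_0\gamma)^2-(1-r_0)^2\ge r_0^2(1-\gamma)^2$. Since $\max\{\gamma^2,(1-\gamma)^2\}\ge1/4$,

$$F(w_J)-F^*\ge\frac1{12}\min\Big\{r_0^2,\frac{r^2\eta^2}{8J}\Big\}=\min\Big\{\frac1{12},\frac{r^2}{384J},\frac{r^2\ln^2m}{6144J^3}\Big\}>\epsilon.\qquad\square$$

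Combining Theorems 1 and 3 with the $O(r^2/\epsilon)$ bound for the Frank-Wolfe method [2] gives the following result.

**Corollary 1.** *Let $\epsilon<1/12$ and $1\le r^2/\epsilon\le m$. Let $T$ be the least number of evaluations with which a deterministic algorithm finds an $\epsilon$-accurate solution of (1) for all $p$ and all $K\in[-1,1]^{p\times m}$. Then $T+1=\Theta(T^*)$. The same holds for product queries.*

## 7 Discussions

Theorem 1 is consistent with the lower bound of [5] for ℓ₁-smooth functions. That class bounds the diagonal of the Hessian separately at each point, whereas Definition 1 requires one majorant for all points. Such a majorant exists for any average of convex losses of the margins $r(Kw)_i$ whose derivatives are uniformly Lipschitz. Theorem 1 therefore also covers the pairwise logistic and modified Huber losses.

The results have three limits. 1) Like the theorem of [1], Theorem 1 counts iterations. Between evaluations, ShadowRank solves convex programs and approximates an expectation under a log-concave density. This work does not access the data, but it is much heavier than a FenchelRank update, and our constants are large. We claim no improvement in running time and report no experiments. 2) The intermediate models may be dense, and the final sparsification is randomized. 3) The lower bound covers deterministic algorithms with $r^2/\epsilon\le m$. We do not determine the complexity outside this range or for randomized algorithms.

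## 8 Conclusion

We reduced the iteration bound for ℓ₁-constrained pairwise ranking to $O((r^2\log^2m/\epsilon)^{1/3})$, using only values and gradients of the loss. The duality certificate of FenchelRank is retained, and so is its order of sparsity after rounding. For $r^2/\epsilon\ge\log m$, the bound improves on that of entropic acceleration by a factor of order $(r^2/(\epsilon\log m))^{1/6}$. Together with the Frank-Wolfe bound and Theorem 3, it determines the deterministic complexity of the problem in high dimension up to an absolute constant.
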